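\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\tr{\mathop{\rm tr}\nolimits}
\def\Tr{\mathop{\rm Tr}\nolimits}
\def\cA{{\cal A}}
\def\cD{{\cal D}}
\def\cE{{\cal E}}
\def\cH{{\cal H}}
\newcommand{\ev}[1]{[\![#1]\!]}
\newenvironment{stat}[1]{\begin{quote}{\bf #1}:\ \itshape}{\end{quote}}
\newenvironment{pf}[1][Proof]{\medskip\noindent{\it #1.}\ }{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\bf Universality up to scale of the microscopic Dirac spectrum\\[1mm]
in lattice QCD with massless staggered quarks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider ${\rm SU}(N_c)$ lattice gauge theory with the Wilson action and $N_f$ massless staggered fermion fields, for fixed $N_c\ge3$, $N_f\ge2$, dimension $d\ge3$ and any fixed coupling. We prove that, as the volume tends to infinity, every limit point of the microscopic Dirac spectrum is the Bessel process of the chiral unitary ensemble, up to one independent random scale. The scale may vanish, in which case the spectrum is empty. If the first two Leutwyler--Smilga sum rules hold with a non-zero condensate, the scale is deterministic and all microscopic correlation functions converge to those of random matrix theory. We show that the scale is non-zero with positive probability at strong coupling in high dimension. We do not prove that chiral symmetry is broken in four dimensions.
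\end{abstract}

\section{Introduction}

The eigenvalues of a massless Dirac operator come in pairs $\pm i\lambda_j$, and chiral symmetry breaking appears as their accumulation at the origin. A condensate $\Sigma$ in a volume $V$ corresponds to a level spacing $\pi/(\Sigma V)$ \cite{BC}. From the chiral Lagrangian, Leutwyler and Smilga derived sum rules for the inverse powers of the $\lambda_j$ \cite{LS}. Shuryak, Verbaarschot and Zahed conjectured much more: the joint law of the numbers $\Sigma V\lambda_j$ should converge to the hard edge law of a chiral random matrix ensemble \cite{SV}. For three or more colors and quarks in the fundamental representation this is the chiral unitary ensemble, whose hard edge is described by the Bessel kernel.

Akemann, Damgaard, Magnea and Nishigaki \cite{ADMN} divided the conjecture into two parts. One is that the Bessel kernel does not depend on the potential of the matrix model, and this is the part they treated (see also \cite{KV}). The other is the passage from a $d$-dimensional gauge theory to a matrix model, which they left open. It is well supported by simulations \cite{num}. It has been derived from the partially quenched chiral Lagrangian \cite{DOTV}, taking that effective theory as an assumption. Derivations from the lattice action use $N_c\to\infty$ at infinite coupling \cite{AS}, and the limit $N_c\to\infty$ at fixed volume has also been studied numerically \cite{NN}. We know of no theorem for a fixed gauge group and $V\to\infty$.

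This paper gives such a theorem for staggered fermions, with $N_c\ge3$, $N_f\ge2$ massless fields and $d\ge3$, at every coupling. No assumption about the phase is made. The conclusion is therefore that each limit point of the spectrum is a mixture of Bessel processes over the scale $\Sigma\ge0$. The mixture allows for coexisting phases, and $\Sigma=0$ for unbroken symmetry. One consequence concerns the sum rules, which were the main evidence quoted in \cite{ADMN}. By themselves they do not determine a spectrum \cite{Vrev}. In the lattice gauge theory, however, the first two of them imply the whole conjecture.

The proof has three parts. First, reflection positivity \cite{OS,FSS,FILS} gives an infrared bound, from which we deduce that the low eigenvectors are spread uniformly over the lattice. Such a bound was proved at infinite coupling by Salmhofer and Seiler \cite{SS}; we obtain one at all couplings from the strict positivity of the hopping term. Second, we change the links at one site in ways which leave given solutions of the Dirac equation unchanged. Enough such changes exist when $N_c\ge3$, and they force the eigenvectors to be isotropic. Third, one integration by parts gives loop equations, whose solutions we classify.

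The idea of identifying a point process by its microscopic loop equations is due to Bourgade and Huang \cite{BH}. He, Huang and Wang \cite{HHW} derived such equations for random regular graphs from local moves and fourth moments of eigenvectors, and related work on Anderson models at weak disorder is \cite{And}. Those proofs rest on local laws for the resolvent. None is available for an interacting gauge field, and we use none.

In section 2 we state the results and prove the a priori bounds. Section 3 treats the eigenvectors and section 4 the eigenvalues. Section 5 lists what remains open.

\section{Lattice gauge ensembles}

Fix $d\ge3$, $N=N_c\ge3$, $\alpha=N_f\ge2$ and $\beta\ge0$. Let $\Lambda=(\Z/L\Z)^d$ with $L$ even, and $V=L^d$. The links carry matrices $U_{xy}=U_{yx}^*\in{\rm SU}(N)$. The staggered operator has the blocks $D_{xy}=\epsilon_{xy}U_{xy}$ for neighbors $x\sim y$, where
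\[
\epsilon_{x,x+\hat\mu}=-\epsilon_{x+\hat\mu,x}=(-1)^{x_1+\dots+x_{\mu-1}},
\]
with an extra minus sign on the links that wrap around the torus. Thus the boundary conditions are antiperiodic in all directions. Splitting $\Lambda$ into even and odd sites, we write
\begin{equation}
D=\begin{pmatrix}0&W\\-W^*&0\end{pmatrix},\qquad
{\rm d}\P=\frac1{\cal Z}\,|\det W|^{2\alpha}\exp\Big\{\beta\sum_p{\rm Re}\tr U_p\Big\}\,{\rm d}U ,
\label{measure}
\end{equation}
where $p$ runs over plaquettes and ${\rm d}U$ is Haar measure. Let $\lambda_1\le\lambda_2\le\cdots$ be the singular values of $W$, and set
\begin{equation}
\zeta_j=V\lambda_j,\qquad \xi(t)=\prod_j\Big(1+\frac{t^2}{\zeta_j^2}\Big),\qquad
h(t)=\frac{\xi'(t)}{\xi(t)}=\sum_j\frac{2t}{\zeta_j^2+t^2}.
\end{equation}
Then $\E\,\xi(t)$ is the normalized partition function in which one flavor has mass $t/V$. The Bessel process $\{z_j\}$ of index $\alpha$ is the determinantal process on $(0,\infty)$ with kernel
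\begin{equation}
K_\alpha(z,z')=\sqrt{zz'}\;\frac{zJ_{\alpha+1}(z)J_\alpha(z')-z'J_\alpha(z)J_{\alpha+1}(z')}{z^2-z'^2}.
\end{equation}

\begin{stat}{Theorem 1}
Let $d\ge3$, $N\ge3$, $\alpha\ge2$, $\beta\ge0$. Every sequence of even $L\to\infty$ has a subsequence along which the point process $\{\zeta_j\}$ converges in law to $\{z_j/\Sigma\}$. Here $\{z_j\}$ is the Bessel process of index $\alpha$, and $\Sigma\ge0$ is an independent bounded random variable; the process is empty when $\Sigma=0$. All correlation measures converge vaguely. The law of $\Sigma$ is determined by
\begin{equation}
\lim\E\,\xi(t)=\E\;\Gamma(\alpha)\,\frac{I_{\alpha-1}(\Sigma t)}{(\Sigma t/2)^{\alpha-1}} .
\label{LSmix}
\end{equation}
\end{stat}

\begin{stat}{Theorem 2}
Keep the assumptions of Theorem 1.

(a) Suppose that for some constant $\Sigma>0$ the two sum rules
\begin{equation}
\frac1{V^2}\,\E\sum_j\frac1{\lambda_j^2}\to\frac{\Sigma^2}{4\alpha},\qquad
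\frac1{V^4}\,\E\sum_{i<j}\frac1{\lambda_i^2\lambda_j^2}\to\frac{\Sigma^4}{32\alpha(\alpha+1)}
\label{sumrules}
\end{equation}
hold as $L\to\infty$. Then $\{\Sigma V\lambda_j\}$ converges to the Bessel process, and its $n$-point functions converge vaguely to $\det K_\alpha(z_a,z_b)$.

(b) A subsequential limit is non-empty with positive probability if and only if the first quantity in (\ref{sumrules}) has a positive limit along the subsequence. This holds for every subsequential limit if $d\ge d_0(N,\alpha)$ and $\beta\le d^{-3/2}$.
\end{stat}

The first quantity in (\ref{sumrules}) is the volume average of the pion correlator $\E\|W^{-1}(y,x)\|_{\rm HS}^2$. The condition in (b) is thus chiral long-range order.

\subsection{Bounds from reflection positivity}

Let $u_j$ (on even sites) and $v_j$ (on odd sites) be the singular vectors, with $Wv_j=\lambda_ju_j$ and $V^{-1}\sum_x|u_j(x)|^2=V^{-1}\sum_y|v_j(y)|^2=1$. Put
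\[
H=\begin{pmatrix}0&W\\W^*&0\end{pmatrix},\qquad G_t=(H-it/V)^{-1}=R_t+iI_t,\qquad \Gamma_t(x)=I_t(x,x),
\]
with $R_t,I_t$ Hermitian. For $x$ even and $y,y'$ odd,
\begin{equation}
R_t(y,x)=\sum_j\frac{\zeta_j\,v_j(y)u_j(x)^*}{\zeta_j^2+t^2},\qquad
I_t(y,y')=\sum_j\frac{t\,v_j(y)v_j(y')^*}{\zeta_j^2+t^2},
\label{series}
\end{equation}
and likewise with the parities exchanged. All other blocks vanish. Moreover
\begin{equation}
\frac1V\sum_x\tr\Gamma_t(x)=h(t),\qquad \frac1V\sum_{x'}\|G_t(x,x')\|_{\rm HS}^2=\frac{\tr\Gamma_t(x)}t .
\label{ward}
\end{equation}
Constants $C$ do not depend on $L$.

\begin{stat}{Lemma 1}
(i) $\E\,\xi(t)^\alpha\le e^{Ct}$ for $0\le t\le V$, and $\E\,e^{h(t)}\le C$ for $1\le t\le V$.

(ii) If $Z$ is the submatrix of $W^{-1}$ belonging to $K$ odd and $K$ even sites, then $\E\det(1+Z^*Z)\le C^K$.

(iii) If $B$ is a cube of even side $\ell$, then
\[
\limsup_{L\to\infty}\ \E\sum_{i,j}\frac{\big|\,|B|^{-1}\sum_{x\in B}u_i(x)^*u_j(x)-\delta_{ij}\big|^2}{(1+\zeta_i^2)(1+\zeta_j^2)}\le\frac C\ell ,
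\]
and the same holds for the $v_j$.
\end{stat}

\begin{pf}
Give the flavors real masses $|m_f|\le1$. Write the determinants as the Berezin integral of $\exp\sum_f\bar\chi^f(D+m_f)\chi^f$, and let $\ev{\cdot}$ be the normalized expectation. Our observables will be real polynomials in the on-site bilinears $\bar\chi_xT\chi_x$, with $T$ a Hermitian flavor matrix.

{\it Positivity.} Let $\vartheta$ be a reflection in a pair of hyperplanes lying between sites, which exchanges two halves $\Lambda_\pm$. Two sign patterns $\epsilon$ with the same products around plaquettes and around the torus differ by sign changes of the fields at individual sites, and our observables do not see these. Their correlations are therefore translation invariant. For the same reason we may take the reflected direction to be the first one in the staggered phases, with $\epsilon_{\vartheta x,x}=1$ on all links crossing the planes ($x\in\Lambda_+$). A gauge transformation sets the crossing links to $1$.

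Let $\Theta$ be the antilinear, order reversing map with $\chi_x\mapsto\bar\chi_{\vartheta x}$, $\bar\chi_x\mapsto\chi_{\vartheta x}$ and $U_{xy}\mapsto\overline{U_{\vartheta x,\vartheta y}}$. It maps the action in $\Lambda_+$ to the action in $\Lambda_-$, because the transverse staggered phases change sign under $\vartheta$. A crossing link contributes
\begin{equation}
{\cal K}_x=\exp\{\Theta(\chi_x)\chi_x+\Theta(\bar\chi_x)\bar\chi_x\}=\sum_c\Theta(c)\,c ,
\label{crossing}
\end{equation}
where $c$ runs over all monomials in the Grassmann variables at $x$. Sums $\sum_i\Theta(F_i)F_i$, with each $F_i$ living in $\Lambda_+$ and either even or odd, form a cone closed under products. The crossing plaquettes belong to it since $\beta\ge0$. Hence the whole weight belongs to it. The integral of $\Theta(F)F'$ factorizes as $\overline{\int F}\int F'$, and reflection positivity follows, as in \cite{OS,SS}.

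{\it Chessboard bounds.} The chessboard estimate \cite{FILS} states that
\[
\Big|\ev{\textstyle\prod_xA_x(x)}\Big|\le\prod_x\ev{\textstyle\prod_yA_x(y)}^{1/V}
\]
for on-site observables $A_x$. We have ${\cal Z}\ge C^{-V}$. Indeed, $(\det W)^\alpha$ has bounded degree in each link, so its $L^2$ norm is at least $C^{-V}$ times its modulus at $U\equiv1$. There $|\det W|^2\ge\prod_k|2\sin k_1|^N\ge1$, with $k$ running over the antiperiodic momenta. Masses only increase ${\cal Z}$. The unnormalized integrals are at most $C^V$, so
\begin{equation}
\Big|\ev{\textstyle\prod_{x\in S}A_x(x)}\Big|\le C^{|S|}
\label{chess}
\end{equation}
when the $A_x$ have bounded coefficients.

Take all $m_f=0$. Then $\E\,\xi(t)^\alpha$ is the expectation of $\prod_x\exp\{(t/V)\bar\chi_x\chi_x\}=\prod_x(1+(t/V)A_x)$, so it is at most $(1+Ct/V)^V$. Since $\log\xi(t)\ge th(t)/2$, this proves (i). The choice $A_x=\exp\bar\chi^1_x\chi^1_x$ at the $2K$ given sites proves (ii).

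{\it Infrared bound.} Let $M_x=\bar\chi^1_x\chi^2_x+\bar\chi^2_x\chi^1_x$ and $M(\phi)=\sum_x\phi_xM_x$. Expand
\[
{\cal K}_x\,e^{-J\Theta(M_x)M_x}=\sum_{c,c'}A_{cc'}(J)\,\Theta(c)\,c' .
\]
The finite matrix $A(J)$ is Hermitian and preserves parity, and $A(0)=1$ by (\ref{crossing}). Fix $J=J(N,\alpha)>0$ so small that $A(J)\ge0$. For a real function $\sigma$ on $\Lambda$ define
\[
{\cal Z}(\sigma)=\ev{\textstyle\exp\{-\frac J2\|\nabla(M-\sigma)\|^2+\frac J2\|\nabla M\|^2\}}
=e^{-J\|\nabla\sigma\|^2/2}\,\ev{e^{JM(-\Delta\sigma)}}.
\]
Apart from factors living in one half, a crossing link now contributes
\[
{\cal K}_x\,e^{-J\Theta(M_x)M_x}\cdot\exp\{J\,\Theta(M_x-\sigma_{\vartheta x})\,(M_x-\sigma_x)\}.
\]
The first factor lies in the cone. Expanding the second, Cauchy--Schwarz gives $|{\cal Z}(\sigma)|^2\le{\cal Z}(\sigma^+){\cal Z}(\sigma^-)$, where $\sigma^\pm$ are the symmetric extensions of $\sigma|_{\Lambda_\pm}$. As in \cite{FSS}, a maximizer of $|{\cal Z}|$ with the fewest non-zero gradients must be constant. So $|{\cal Z}(\sigma)|\le1$. Since $\ev{M_x}=0$, the second order in $\sigma$ gives
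\begin{equation}
\ev{M(\phi)^2}\le J^{-1}(\phi,(-\Delta)^{-1}\phi)\qquad\text{for real $\phi$ with }\textstyle\sum_x\phi_x=0 .
\label{IR}
\end{equation}
Take $\phi=1_B/|B|-1/V$. As $d\ge3$, the right side is at most $C/\ell$ for large $L$.

{\it A lower bound.} For this $\phi$ we have $\ev{M(\phi)^2}=\ev{M_B^2}-\ev{M_\Lambda^2}$, where $M_B$ is the average over $B$. Cut the column through $B$ in one direction into slabs of thickness two. Let $M^{(n)}$ be the average over the $n$th slab and $c(n)=\ev{M^{(0)}M^{(n)}}$, for $n$ modulo $L/2$. Reflection planes pass both between the slabs and through their middles. Positivity for $F=M^{(n)}-M^{(n+1)}$ therefore shows that $c$ is convex on $[1,L/2-1]$. Being even, $c(n)$ is non-increasing in the distance of $n\neq0$ from $0$.

The average $\ev{M_B^2}$ weights $c(n)$ with a Fej\'er kernel, which is also non-increasing in the distance and gives $n=0$ the weight $2/\ell$. By Chebyshev's sum inequality and (\ref{chess}), replacing $B$ by the whole column raises $\ev{M_B^2}$ by at most $C/\ell$. Doing this in each direction in turn, we get $\ev{M(\phi)^2}\ge-C/\ell$.

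Finally take $m_1=1/V$, $m_2=\pm1/V$ and the other masses zero. Both signs give the gauge field measure ${\rm d}\P'=\xi(1)^2{\rm d}\P/\E\,\xi(1)^2$, and $\P\le C\P'$ by (i). We have
\[
\ev{M(\phi)^2}_\pm=-2\,\E'\Tr\phi(D+m_1)^{-1}\phi(D+m_2)^{-1},
\]
\[
\ev{M(\phi)^2}_--\ev{M(\phi)^2}_+=4\,\E'\Tr\phi I_1\phi I_1 .
\]
The last expression is therefore at most $C/\ell$. Written in the eigenbasis, this is (iii).
\end{pf}

\subsection{The microscopic limit}

By Lemma 1(i), the sum $\sum_j\zeta_j^{-2}\le\xi(1)$ is bounded in $L^2$. Also
\begin{equation}
\#\{j:\zeta_j\le T\}\le Th(T),\qquad \sum_{\zeta_j>T}\zeta_j^{-2}\le h(T)/T .
\label{tails}
\end{equation}
So the point processes are tight, and it remains to identify the limit along a convergent subsequence.

To take limits of all quantities at once, fix a free ultrafilter on the subsequence and pass to ultraproducts with their Loeb measures, for which Fubini's theorem holds \cite{Loeb}. Sites carry the limit of the normalized counting measure, and $\langle\cdot\rangle$ denotes the integral over sites at fixed gauge field. A random variable is now a sequence of random variables. It is almost surely {\it finite} if the sequence is tight, and {\it infinitesimal} ($\approx0$) if it tends to zero in probability. We identify finite numbers with their standard parts. Derivatives with respect to links are always computed at finite $L$. Around a site the lattice is a copy of $\Z^d$, and even translations preserve the measure.

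We use Robinson's lemma in the following form. If $X_s\to0$ in probability as the standard number $s$ tends to infinity, then $X_s\approx0$ almost surely for all sufficiently small infinite $s$, that is, for $s=s(L)\to\infty$ slowly enough. Countably many such conditions can be met together. All infinite $s$ below satisfy $s^2/V\approx0$.

Let $\cA$ be the event that $\zeta_1$ is finite. From now on $j$ runs over the ordinary integers for which $\zeta_j$ is finite. By (\ref{tails}), the series (\ref{series}) remain valid for standard $t\ge0$ in $L^2$ over pairs of sites. The series for $\Gamma_t$ and for $R_t-R_{t'}$ remain valid in $L^1$ over sites and links. Lemma 1(iii) bounds the fourth moments of $u_j$ and $v_j$, so their limits are orthonormal for $(\psi,\psi')=\langle\psi^*\psi'\rangle$. Let $\cH_e$ and $\cH_o$ be their closed spans. Lemma 1(iii) also gives, for $\psi,\psi'$ in either space and the cube $B$ at a random site,
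\begin{equation}
|B|^{-1}\sum_{x\in B}\psi(x)^*\psi'(x)\longrightarrow(\psi,\psi')\quad\text{in probability as }\ell\to\infty .
\label{uniform}
\end{equation}

By a {\it Gaussian solution} we mean $v=W^{-1}f$ or $u=(W^*)^{-1}f$, where $f$ is independent of $U$ and has independent centered complex Gaussian entries of variance $1/V$. In the limit $v=\sum_jg_jv_j/\zeta_j$ with independent standard Gaussians $g_j$. Given $U$, its law has full support in $\cH_o$.

\section{Asymptotics of the low eigenvectors}

Call a function $\theta$ on sites or links {\it frozen} if it is a bounded continuous function of finitely many nearby link variables and nearby matrices $\Gamma_s(x)$ and $R_s(y,x)$, $x\sim y$, for finitely many infinite $s$.

\begin{stat}{Theorem 3}
For every sufficiently small infinite $s$, the following holds almost surely on $\cA$.

(a) $h(s)>0$, and $\gamma(x)=2\Gamma_s(x)/h(s)$ is positive definite at almost every site. It is the limit in measure of $2\Gamma_t(x)/h(t)$ as the standard number $t\to\infty$. For a unit vector $\psi$ in $\cH_e$ or $\cH_o$ and a random site $x$ of its parity, each component $\psi(x)_k$ is, given $\gamma(x)_{kk}$, a centered complex Gaussian of that variance.

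(b) Let $\theta$ be a frozen function of the link $(x,y)$, with $x$ even and $y=x+\hat1$, which vanishes unless $\Gamma_s(x)$ and $\Gamma_s(y)$ lie in a bounded set. For $u,u'\in\cH_e$, $v,v'\in\cH_o$ and fixed color indices,
\begin{gather}
\langle\theta\,u(x)_k\overline{v(y)_m}\rangle=0,\qquad
\langle\theta\,u(x)_ku'(x)_l\overline{v(y)_m}\,\overline{v'(y)_n}\rangle=0,\label{odd}\\
\langle\theta\,\overline{u(x)_k}\,u'(x)_l\,\overline{v(y)_m}\,v'(y)_n\rangle=c\,(u,u')(v,v'),\label{even}
\end{gather}
where $c$ does not depend on the four vectors.
\end{stat}

The proof needs four lemmas. All statements also hold with the parities exchanged.

\subsection{Local changes of the gauge field}

For an even site $x$ and traceless complex matrices $X=(X_y)_{y\sim x}$, let $\delta_X$ be the complexified invariant vector field with
\begin{equation}
\delta_XW_{xy}=X_yW_{xy},\qquad\delta_X(W_{xy}^*)=-W_{xy}^*X_y .
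\label{delta}
\end{equation}

\begin{stat}{Lemma 2}
Let $g$ be a random element of a compact connected matrix group. Suppose that, given some other data, its Haar density is at most $C$. Let $F$ be a ratio of polynomials in $g,\bar g$ of degree at most $C$, with coefficients determined by those data. Then $\P(|\nabla F|>\lambda|F|)\le\varepsilon(\lambda)$, where $\varepsilon(\lambda)\to0$ as $\lambda\to\infty$ and $\varepsilon$ depends only on $C$ and the group.
\end{stat}

\begin{pf}
It suffices to treat a polynomial $P$. On a finite-dimensional space of polynomials $\sup|\nabla P|\le C\sup|P|$. By compactness, the Haar measure of $\{|P|<\eta\sup|P|\}$ tends to zero with $\eta$, uniformly in $P$.
\end{pf}

The lemma applies to links at one site, given all other links. Their density is a non-negative polynomial of bounded degree times a factor bounded above and below, so it is bounded. The entries of $G_s$, $R_s$ and $I_s$ are rational in these links, of bounded degree. In particular, {\it an infinitesimal rational function of bounded degree has infinitesimal derivatives}, almost surely.

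For one link $(x,y)$ put
\[
r_t=W_{xy}R_t(y,x),\qquad e_t=\Gamma_t(x),\qquad o_t=W_{xy}\Gamma_t(y)W_{xy}^* .
\]
If only this link is varied, then
\begin{equation}
\delta_Xr_t=Xr_t-r_tXr_t-o_tXe_t,\qquad
\delta_X\log\det(W^*W+t^2/V^2)=\tr X(r_t-r_t^*).
\label{riccati}
\end{equation}
We note an elementary fact:
\begin{equation}
A,B\ne0\quad\Longrightarrow\quad AXB\text{ has rank one for some traceless }X.
\label{rankone}
\end{equation}
Indeed, take $X=pq^*$ with $p$ generic, $q\perp p$ and $q^*B\ne0$. Thus $\max_{\|X\|=1}\|rXr\|\ge c\|r\|^2$. The matrices $e_t,o_t$ at a random link are tight by (\ref{ward}). Lemma 2 and (\ref{riccati}) now show that $r_t$ is tight as well, uniformly in $1\le t\le V$. By Lemma 1(ii), all entries of $W^{-1}$ are bounded in $L^2$.

\begin{stat}{Lemma 3}
Almost surely, the following holds on the copy of $\Z^d$ around a random site.

(a) The matrix $\Gamma_s$, for a given infinite $s$, vanishes at all odd sites or at none. So does a column of $W^{-1}$ that belongs to an independent random even site.

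(b) If $\dim\cH_o=\infty$, the restrictions of the $v_j$ to any three distinct odd sites span $\C^{3N}$.
\end{stat}

\begin{pf}
In each case we use fields $\psi=G_sf$ with $f$ independent of $U$. For a column, $s=0$ and $f$ is a point source. For $\Gamma_s$ take $f$ Gaussian of variance $s/V$, so that $\psi(y)$ has covariance $\Gamma_s(y)$. In these two cases let $\cD$ be the set of odd zeros of $\psi$, and $r=0$.

In case (b) use independent Gaussian solutions, so that $s=0$. For a finite set $S$ of odd sites, their restrictions span the same space $E_S$ as the restrictions of the $v_j$. Let $S_0$ be the three given sites, $r=\dim E_{S_0}$, and $\cD=\{y:\dim E_{S_0\cup\{y\}}=r\}$.

Let $\cE$ be the set of even sites all of whose neighbors lie in $\cD$. Let $S\subset\cD$ be finite, with $S\supset S_0$ in case (b). We claim that for even $x\notin\cE$ the columns of $R_s(S,x)$ lie in one space of dimension $r$.

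Such an $x$ has a neighbor $y\notin\cD$. Varying the link $(x,y)$ gives
\[
\delta_X\psi|_S=-R_s(S,x)XW_{xy}\psi(y)+iI_s(S,y)W_{xy}^*X\psi(x).
\]
The second term vanishes, either because $s=0$ or because $I_s\ge0$ and $\Gamma_s=0$ on $S$. If $\psi(y)\neq0$, the vector $XW_{xy}\psi(y)$ ranges over $\C^N$. In case (a) the left side vanishes by Lemma 2, so $R_s(S,x)=0$. In case (b), the exterior product of $r+1$ Gaussian solutions restricted to $S$ vanishes, and so does its derivative. After a change of basis the first $r$ of them span $E_S$, while the last one, $\psi$, vanishes on $S$ but not at $y$. Hence $\delta_X\psi|_S\in E_S$, and the claim follows.

Now restrict $R_sH=1-(s/V)I_s\approx1$ to $S\times S$ and compare ranks. With $\partial S$ the set of neighbors of $S$,
\begin{equation}
N|S|\le N|\cE\cap\partial S|+r .
\label{hall}
\end{equation}
What follows is a count of volume against surface, in the spirit of \cite{BK}. Take $S=\cD\cap[-n,n]^d$, $\nu(n)=|S|$ and $Y=S\cup(\cE\cap\partial S)$. Let $b_n$ and $c_n$ count the edges leaving $Y$ from odd and from even sites. Counting the edges inside $Y$ in two ways gives $2d|S|-b_n=2d|\cE\cap\partial S|-c_n$. Also $c_n\le2d(\nu(n+2)-\nu(n))$. By (\ref{hall}),
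\begin{equation}
b_n+c_n\le C\big(1+\nu(n+2)-\nu(n)\big)=O(n^{d-1}).
\label{surface}
\end{equation}

In case (a), the edges from $\cD$ to the complement of $\cE$ form a stationary set of density zero. So there are none, and $\cD$ is empty or contains all odd sites.

In case (b), suppose first that $\cD$ is infinite. The isoperimetric inequality gives $\nu(n)^{1-1/d}\le C(b_n+c_n)$. With (\ref{surface}) this forces $\nu(n)\ge cn^d$ for large $n$. For any fixed $\ell$, all but $O(n^{d-1})$ sites of $S$ have their $\ell$-cube inside $Y$. So the sites on whose $\ell$-cube the $v_j$ have rank at most $3N$ have a lower density which is positive and independent of $\ell$. By (\ref{uniform}), applied to $v_1,\dots,v_{3N+1}$, and the ergodic theorem, this density tends to zero as $\ell\to\infty$. This is a contradiction.

Thus $\cD$ is finite, and (\ref{hall}) gives $r\ge N(|\cD|-|\cE|)$. If $\cE$ is empty this is at least $3N$. Otherwise $\cD$ contains $\cE+\hat1$ and three more sites, obtained by stepping outward from points of $\cE$ that are extreme in the directions $-\hat1$, $\hat2$ and $-\hat2$. Again $r\ge3N$.
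\end{pf}

\subsection{One low eigenvalue forces a positive density}

\begin{stat}{Lemma 4}
Let $s$ be infinite. Almost surely on $\cA$, we have $\Gamma_s\ne0$ on a set of even sites of positive measure. Consequently $h(s)>0$ and $\dim\cH_e=\dim\cH_o=\infty$ on $\cA$.
\end{stat}

\begin{pf}
The last assertion follows from the first. With finitely many modes, $h(t)\to0$ as $t\to\infty$, so $h(s)=0$ for small infinite $s$.

On $\cA$ we have $W^{-1}(y,x)\ne0$ for almost every pair. Indeed, almost every column lies in $\cH_o$. By Lemma 3(a) and (\ref{uniform}) it vanishes almost everywhere or almost nowhere. The same holds for rows, and the kernel is not zero.

Let ${\cal N}$ be the event that $\Gamma_s=0$ at almost every even site. We shall show that on ${\cal N}$, for almost every pair of links and all traceless $X,X'$,
\begin{equation}
\delta_X\delta_{X'}\log\det W=-\tr\big(XW_{xy}W^{-1}(y,x')X'W_{x'y'}W^{-1}(y',x)\big)=0 .
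\label{mixed}
\end{equation}
By (\ref{rankone}) this is impossible on $\cA$, which proves the lemma.

Choose $K=\lceil s\rceil$ independent random links $(x_a,y_a)$. Almost surely no two of them touch or share a plaquette. Let $Z=(W^{-1}(y_a,x_b))_{a,b}$. By Lemma 1(ii), $\det(1+Z^*Z)\le C^K$ almost surely.

{\it Step 1: $Z$ is nearly block diagonal.} There is an infinitesimal $\eta>0$ such that on ${\cal N}$ we have $\tr\Gamma_s(x)\le\eta$ for almost every even $x$. Call $a$ good if $\tr\Gamma_s(x_a)\le\eta$, $\tr\Gamma_s(y_a)\le\lambda$ and $\|R_s(y_a,x_a)\|\le\lambda$. Given a standard $\varepsilon>0$, choose a finite $\lambda=\lambda(U)$ so that at most $\varepsilon K$ indices are bad. Put $A_a=R_s(y_a,x_a)$ for good $a$ and $A_a=0$ otherwise, and let $Y=Z-\bigoplus_aA_a$.

The bad rows and columns have rank at most $2N\varepsilon K$. Choose an infinitesimal $\eta'\ge\max(\eta^{1/4},1/s)$. Writing $W^{-1}=R_s+(R_0-R_s)$ and summing here over all modes, the rest of $Y$ has three parts.
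\begin{itemize}
\item The blocks $R_s(y_a,x_b)$ with $a\ne b$. By (\ref{ward}), their squared Hilbert--Schmidt norm has conditional mean at most $2K^2\eta/s=o(K)$.
\item The modes with $\zeta_j\le\eta's$ in $R_0-R_s$. By (\ref{tails}) they have rank $o(K)$.
\item The remaining modes. Their coefficients satisfy $s^2/(\zeta_j(\zeta_j^2+s^2))\le s/(\eta'(\zeta_j^2+s^2))$. By Cauchy--Schwarz their trace norm is at most $K\sqrt{\lambda\eta}/\eta'=o(K)$.
\end{itemize}
Here $o(K)$ means $K$ times an infinitesimal. So all but $3N\varepsilon K$ singular values of $Y$ are infinitesimal.

{\it Step 2: the determinant is nearly a product.} Condition on all other links. The $K$ chosen links, now denoted $U'_a$, have a density proportional to $|\Psi|^2\prod_aw_a(U_a')$. Here the $w_a$ are probability densities bounded above and below, and
\[
\Psi(U')=\big(\det W'/\det W\big)^\alpha=\det(1+QZ)^\alpha,\qquad Q=\textstyle\bigoplus_aQ_a,\quad Q_a=W'_{x_ay_a}-W_{x_ay_a}.
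\]
Regard $\Psi$ as a vector in the tensor product, over $a$, of the spaces of polynomials of degree at most $\alpha N$ with the $L^2(w_a)$ norms. Since $\Psi(U)=1$, we have $\|\Psi\|\ge C^{-K}$. Expand
\[
\det\big(1+Q\,\textstyle\bigoplus_aA_a+zQY\big)^\alpha=\sum_kz^k\Psi_k ,
\]
so that $\Psi=\sum_k\Psi_k$. By multilinearity in the rows, $\Psi_k$ is a sum of product vectors whose $a$th factor is $\varphi_a=\det(1+Q_aA_a)^\alpha$ for all but at most $k$ indices $a$.

Let $\sigma_i$ denote singular values. Weyl's inequalities give $|\det(A+B)|\le\prod_i(\|A\|+\sigma_i(B))$ and $\sigma_i(Y)\le\sigma_i(Z)+\lambda$. With Step 1 and Cauchy's estimate on a circle of standard radius $\rho\ge2$, we obtain
\[
\sup|\Psi_k|\le C_\lambda^K\rho^{3N\alpha\varepsilon K-k},
\]
where $C_\lambda$ does not depend on $\rho$. For $\rho$ large, the terms with $k\ge4N\alpha\varepsilon K$ have total norm at most $2^{-K}\|\Psi\|$.

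Let $\Pi_a$ be the projection onto $\varphi_a$ in the $a$th factor. Since $\varepsilon$ was arbitrary, the number
\[
\Delta=\min_{\varphi_1,\dots,\varphi_K}\frac1K\sum_a\frac{\|(1-\Pi_a)\Psi\|^2}{\|\Psi\|^2}
\]
is infinitesimal almost surely on ${\cal N}$.

{\it Step 3.} The number $\Delta$ depends only on the links that were not chosen. Given these, the actual links $U_a$ are a sample from the density above. Pick $a\ne b$ at random, fix all other variables at their actual values, and normalize the resulting function of $(U'_a,U_b')$. For minimizing $\varphi$'s, its mean squared distance from $\C\,\varphi_a\otimes\varphi_b$ is the average of $\|(1-\Pi_a\Pi_b)\Psi\|^2/\|\Psi\|^2$, which is at most $2\Delta$. So on $\{\Delta\approx0\}$ this function is infinitesimally close to a product. Its value at the actual point is almost surely not infinitesimal. Hence its mixed logarithmic derivative vanishes there, which is (\ref{mixed}).
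\end{pf}

\subsection{Changes that preserve a solution}

Let $P$ be the orthogonal projection onto $\cH_o$, and let $x$ be a random even site. For a field $v$ on odd sites and a set $A$ of neighbors of $x$, write
\[
{\bf v}_y=W_{xy}v(y),\qquad{\bf v}_A=\sum_{y\in A}{\bf v}_y .
\]
By (\ref{delta}), for Gaussian solutions with their sources held fixed,
\begin{equation}
\begin{array}{ll}
\delta_Xv=0\ \text{ if }\ \sum_yX_y{\bf v}_y=0,\qquad&\delta_X\bar v=0\ \text{ if }\ \sum_y{\bf v}_y^*X_y=0,\\[1mm]
\delta_Xu=0\ \text{ if all }\ X_yu(x)=0,&\delta_X\bar u=0\ \text{ if all }\ u(x)^*X_y=0 .
\end{array}
\label{fixed}
\end{equation}

\begin{stat}{Lemma 5}
Let $b$ be a $\C^N$-valued function on odd sites. Let $X$ be a bounded direction at $x$, which may depend on all the data. Assume one of the following.

(A) $b(y)$ is a bounded continuous function of frozen functions at $y$ and of $v(y)$, for one Gaussian solution $v$. For some set $A$ of neighbors of $x$ we have $X_y=X_0$ on $A$ and $X_y=0$ elsewhere, where $X_0{\bf v}_A=0$ and ${\bf v}_A^*X_0=0$.

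(B) $b(y)$ is a frozen function times a product of components, at or next to $y$, of Gaussian solutions or their conjugates. Each factor satisfies its condition in (\ref{fixed}).

Put $w=Pb$. Then for all sufficiently small infinite $s$, almost surely on the event $b\in L^2$,
\begin{equation}
\Gamma_s(x)\sum_{y\sim x}X_y{\bf w}_y=0 .
\label{key}
\end{equation}
\end{stat}

\begin{pf}
For standard $s$ let $F_s=\frac sV(R_sb)(x)$ and $w_s=\frac sVI_sb$, that is,
\[
F_s=\sum_j\frac{s\zeta_j}{\zeta_j^2+s^2}(v_j,b)\,u_j(x),\qquad w_s=\sum_j\frac{s^2}{\zeta_j^2+s^2}(v_j,b)\,v_j .
\]
As $s\to\infty$, we have $F_s\to0$ and $w_s\to w$ in $L^2$ over sites. The identity $\delta R=-R\,\delta H\,R+I\,\delta H\,I$ shows that the derivative of $F_s$ at fixed $b$ is
\[
F_s'=\Gamma_s(x)\sum_yX_yW_{xy}w_s(y)+\sum_yR_s(x,y)W_{xy}^*X_y\,F_s .
\]
We claim that
\begin{equation}
\P(|F'_s|>\lambda|F_s|)\le\varepsilon(\lambda),
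\label{logder}
\end{equation}
with $\varepsilon(\lambda)\to0$ uniformly in $s$. Given this, $F'_s\to0$ in probability. Since $\Gamma_s(x)$ and $R_s(x,y)$ are tight, Robinson's lemma gives (\ref{key}).

To prove (\ref{logder}), let $\hat U$ be obtained by resampling the links at $x$ from their conditional law given the other links. Both $U$ and $\hat U$ have law $\P$. By the resolvent identity and (\ref{ward}), for infinite $s'$ the local entries of $G_{s'}$ and $\hat G_{s'}$ agree near almost every site. We may therefore evaluate the frozen functions in $b$ at $\hat U$. This does not change $b$ as an element of $L^2$, and these functions no longer depend on the actual links at $x$.

In case (A), the pair $(U,v)$ has a density proportional to
\[
|\det W|^{2\alpha+2}\exp\Big\{\beta\sum_p{\rm Re}\tr U_p-V\|Wv\|^2\Big\}.
\]
Multiply all $U_{xy}$, $y\in A$, on the left by one element of the stabilizer of ${\bf v}_A$, which is a copy of ${\rm SU}(N-1)$. This leaves $Wv$ unchanged. Given $v$, $\hat U$ and the orbit, the position on the orbit has a bounded Haar density, and $b$ is constant along the orbit. The direction $X_0$ lies in the complexified Lie algebra of the stabilizer. So (\ref{logder}) is Lemma 2.

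In case (B), condition on the sources, on $\hat U$ and on the links away from $x$. Cut $b$ off to the sites near which the Gaussian solutions of $\hat U$, and the entries of $\hat W^{-1}$ leading to $x$ and its neighbors, are at most a standard number $T$. By the resolvent identity the truncated $b$ is bounded by a finite number, so the limits of the sums over sites are the corresponding integrals. Now $F_s$ is a rational function of the links at $x$, of bounded degree. At the actual point $\delta_Xb=0$, so its derivative is $F'_s$. Lemma 2 gives (\ref{logder}) for the truncated $b$, uniformly in $T$. As $T\to\infty$, the truncated $b$ converges to $b$ in $L^2$. Then $F_s$ and $F'_s$ converge by (\ref{ward}), and (\ref{logder}) persists.
\end{pf}

\begin{pf}[Proof of Theorem 3(a)]
Work on $\cA$. By Lemmas 3(b) and 4, given $U$, the values of a Gaussian solution at any three sites of its parity have a joint density. We refer to this as genericity.

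Take $b$ as in (A), $w=Pb$, and $|A|\le2$. The matrix $X_0$ is an arbitrary traceless operator on ${\bf v}_A^\perp$, a space of dimension $N-1\ge2$. If ${\bf w}_A\notin\C{\bf v}_A$, then $X_0{\bf w}_A$ ranges over ${\bf v}_A^\perp$, and (\ref{key}) puts the range of $\Gamma_s(x)$ inside $\C{\bf v}_A$. By genericity this is impossible when $\Gamma_s(x)\ne0$. At such sites, therefore, ${\bf w}_A\in\C{\bf v}_A$ for all $|A|\le2$. Any two of the ${\bf v}_y$ are linearly independent, so $w=kv$ on the neighbors of $x$, with one number $k$.

By Lemmas 3(a) and 4, these sites $x$ form a translation invariant set of positive measure. As $v$ has no zeros, $k$ is constant on each copy of $\Z^d$ in this set. By (\ref{uniform}), the Gram matrix of $v$ and $w$ is singular. Hence
\begin{equation}
Pb\in\C v .
\label{regression}
\end{equation}
By continuity and full support this holds for all non-zero $v\in\cH_o$, and for a countable dense family of functions $b$ at once.

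Let $\theta$ be frozen, let $\varphi$ be real, smooth and compactly supported, and take $b=\partial\varphi(\theta,v)/\partial\bar v$. By (\ref{regression}), $\langle\varphi(\theta,v)\rangle$ has derivative zero in every direction $v'\in\cH_o$ orthogonal to $v$. It is thus constant along $v\cos\tau+v'\sin\tau$ for orthonormal $v,v'$. Any two unit vectors are orthogonal to a third. So the joint law of $(\theta(y),v(y))$ depends only on $\|v\|$. (This is the regression characterization of spherical laws \cite{Eat}.)

Schoenberg's theorem \cite{Sch} says that an infinite sequence $(z_j)$, for which the law of $\sum c_jz_j$ depends only on $\|c\|$, is conditionally independent and centered Gaussian with a common random variance. Apply it to $z_j=q^*v_j(y)$ for fixed $q\in\C^N$. The number $2q^*\Gamma_t(y)q/h(t)$ is an average of the $|z_j|^2$ with weights at most $2/(th(t))$. These weights tend to zero because $\dim\cH_o=\infty$. So the average converges to the random variance. By polarization and Robinson's lemma this gives $\gamma$ and the Gaussian law.

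Finally let $\theta$ be an injective function of $\Gamma_s(y)$. The conditional mean of $v_j(y)v_j(y)^*$ given $\gamma(y)$ does not depend on $j$. Averaging over $j$ shows that it equals $\gamma(y)$. A null vector of $\gamma(y)$ would be orthogonal to all $v_j(y)$, contrary to Lemma 3(b).
\end{pf}

\begin{pf}[Proof of Theorem 3(b)]
By part (a), on the support of $\theta$ every $L^p$ norm of $\psi\in\cH_e$ or $\cH_o$, $p<\infty$, is bounded by a multiple of $\|\psi\|$. So the products below are in $L^2$, and the forms in (\ref{odd}) and (\ref{even}) are continuous. It suffices to use independent Gaussian solutions $u,u',v$. Since $\Gamma_s(x)$ is invertible, it drops out of (\ref{key}).

First let $b$ be $\theta\,uu'\bar v$ or $\theta\,u$, with the chosen components, times a fixed color vector. On a single link take $X_y=pq^*$, with
\[
q\perp u(x),\,u'(x),\qquad p\perp{\bf v}_y,\,q .
\]
For each such $q$ a unit vector $p$ exists, because $N\ge3$. This $X_y$ is traceless and satisfies (\ref{fixed}). By (\ref{key}), $q^*{\bf w}_y=0$. Thus $w(y)$ lies in the plane spanned by $W_{xy}^*u(x)$ and $W_{xy}^*u'(x)$, for every neighbor $x$ of $y$. By genericity, three such planes meet only in $0$. So $Pb=0$, which is (\ref{odd}).

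Next let $b$ be $\theta\,\bar uu'v$ times a fixed color vector. For $|A|\le2$ take $X_y=pq^*$ on $A$ and zero elsewhere, with
\[
q\perp u'(x),\,{\bf v}_A,\qquad p\perp u(x),\,q .
\]
Now (\ref{key}) puts ${\bf w}_A$ in the span of ${\bf v}_A$ and $u'(x)$. Using $A=\{y\}$ at two neighbors $x$ of $y$, genericity gives $w(y)=k_yv(y)$. Using $A=\{y,y'\}$ gives $k_y=k_{y'}$, because ${\bf v}_y,{\bf v}_{y'},u'(x)$ are linearly independent. As before, (\ref{uniform}) yields $Pb\in\C v$.

The linear map $v\mapsto Pb$ is therefore a scalar. So the left side of (\ref{even}) is a function of $(u,u')$ times the scalar product of $v$ and $v'$. The same holds with the parities exchanged, and (\ref{even}) follows.
\end{pf}

\section{Universal correlations}

\subsection{The loop equations}

Fix standard $t,t',t_1,\dots,t_n>0$ and a smooth compactly supported function $\varphi$ on the real line. Put
\[
\Phi=\varphi(h(t'))\prod_{b=1}^n\xi(t_b)^{-1},\qquad g_j=\frac{\zeta_j}{\zeta_j^2+t^2}-\frac{\zeta_j}{\zeta_j^2+t'^2}.
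\]

\begin{stat}{Lemma 6}
The limiting point process satisfies
\begin{equation}
\E\Big[\Big(h(t)^2-h(t')^2+2\alpha\frac{h(t)}t-2\alpha\frac{h(t')}{t'}\Big)\Phi+2\sum_jg_j\frac{\partial\Phi}{\partial\zeta_j}\Big]=0 .
\label{loop}
\end{equation}
\end{stat}

\begin{pf}
Take a small infinite $s$ as in Theorem 3, such that also $h(s)=0$ off $\cA$. Consider the link $(x,y)$, $y=x+\hat1$, at a random even site. Let $\theta\ge0$ be a smooth compactly supported function of $(r_s,e_s,o_s)$. Let $T_c$ be an orthonormal basis of traceless Hermitian matrices, $\delta_c=\delta_{T_c}$, and
\[
a_0=\Big\langle\theta\sum_c\tr(T_co_sT_ce_s)\Big\rangle=\Big\langle\theta\Big(\tr o_s\tr e_s-\frac1N\tr o_se_s\Big)\Big\rangle,\qquad a=\frac{4a_0}{h(s)^2}.
\]
Let $\omega$ be a smooth function of $(a_0,h(s))$, compactly supported in $(0,\infty)^2$. By (\ref{ward}), $\delta_c\omega=O(1/s)$ on the support of $\theta$. Moreover $\delta_c\theta$ is frozen, and $\gamma$ is uniformly bounded on the support of $\omega\theta$.

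Put $\rho_j=W_{xy}v_j(y)u_j(x)^*$. By (\ref{even}), the average $\langle\theta\sum_c|u_i(x)^*T_cW_{xy}v_j(y)|^2\rangle$ does not depend on $i,j$. Summing it with the weights of $2e_\tau/h(\tau)$ and $2o_\tau/h(\tau)$ and letting $\tau\to\infty$ shows that it equals $a$. Hence, for standard $\tau>0$,
\begin{equation}
\Big\langle\theta\sum_c\tr(T_co_\tau T_ce_\tau)\Big\rangle=\frac a4h(\tau)^2,\qquad
\Big\langle\theta\sum_c\tr(T_c\rho_i)\tr(T_c\rho_j^*)\Big\rangle=a\,\delta_{ij}.
\label{contractions}
\end{equation}

The $\rho_j$ are orthogonal in $L^2(\theta)$ and have equal norms. So
\[
r_\tau=r_\infty+\sum_j\frac{\zeta_j\,\rho_j}{\zeta_j^2+\tau^2}\qquad(\tau\ge0),\qquad r_\infty=r_0-\sum_j\frac{\rho_j}{\zeta_j},
\]
and $r_\tau\to r_\infty$ in $L^2(\theta)$. By Robinson's lemma $\theta r_\infty=\theta r_{s'}$ for a small infinite $s'$. Thus $r_\infty$ is a limit in $L^2(\theta)$ of frozen functions. Let $B=r_t-r_{t'}=\sum_jg_j\rho_j$. By (\ref{odd}), an entry of $B$ has zero average against $\theta$ times a frozen function, against $\delta_c\theta$, and against $\theta$ times an entry of $r_\infty^*$ or of any $r_\tau$.

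Let $S$ denote the Wilson term in the exponent of (\ref{measure}). Invariance of Haar measure and (\ref{riccati}) give
\begin{equation}
\sum_c\E\Big\langle\big(\delta_c+\delta_cS+\alpha\tr T_c(r_0-r_0^*)\big)\big(\omega\,\theta\,\Phi\tr T_cB\big)\Big\rangle=0 .
\label{ibp}
\end{equation}

To justify (\ref{ibp}) in the limit, let $Y$ collect the matrices $r_\tau,e_\tau,o_\tau$ for $\tau\in\{t,t',t_1,\dots,t_n\}$, and insert a smooth cutoff to $|Y|\le2T$ which is $1$ for $|Y|\le T$. All terms are then bounded by a multiple of $1+\|r_0\|$, which is bounded in $L^2$, so the identity passes to the limit. Since $\delta_cY=O(1+|Y|^2)$, the derivative of the cutoff contributes at most $C\omega\theta|Y|^21_{|Y|\ge T}$. By Theorem 3(a), on the support of $\omega$ we have $\langle\theta|Y|^2\rangle\le C\langle\|r_0\|^2\rangle+C(\sum_j\zeta_j^{-2})^2$, which is integrable. Dominated convergence removes the cutoff.

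We have $\delta_c\Phi=\frac12\sum_j\partial_{\zeta_j}\Phi\,\tr T_c(\rho_j-\rho_j^*)$. By (\ref{riccati}) and (\ref{contractions}), only three terms survive the average over sites:
\begin{align*}
\text{from }\delta_cB:&\quad-\tfrac14\,a\,\big(h(t)^2-h(t')^2\big)\,\Phi,\\
\text{from the determinant}:&\quad-\alpha a\sum_j\frac{g_j}{\zeta_j}\,\Phi=-\tfrac12\,\alpha a\Big(\frac{h(t)}t-\frac{h(t')}{t'}\Big)\Phi,\\
\text{from }\delta_c\Phi:&\quad-\tfrac12\,a\sum_jg_j\,\partial_{\zeta_j}\Phi .
\end{align*}
This is (\ref{loop}) with the extra weight $\omega a$. Replace $\omega$ by $\omega/a$ and let $\omega\uparrow1$. The weight becomes the indicator of $\{a_0>0,\ h(s)>0\}$. As $\theta\uparrow1$ this event increases to $\cA$. Off $\cA$ the integrand of (\ref{loop}) is zero.
\end{pf}

\subsection{Identification of the limit}

\begin{pf}[Proof of Theorem 1]
Let $t'\to\infty$ along a sequence for which $(\{\zeta_j\},h(t'))$ converges in law, and call the limit $(\{\zeta_j\},\Sigma)$. Put $\Phi_0=\prod_b\xi(t_b)^{-1}$ and
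\[
\kappa(t,\tau)=\sum_j\frac{2\zeta_j^2}{(\zeta_j^2+t^2)(\zeta_j^2+\tau^2)}=\frac{th(t)-\tau h(\tau)}{t^2-\tau^2}.
\]
Then
\[
2\sum_j\frac{\zeta_j}{\zeta_j^2+t^2}\,\frac{\partial\log\Phi_0}{\partial\zeta_j}=2\sum_b\Big(\frac{h(t)}t-\kappa(t,t_b)\Big).
\]
The corresponding terms with $t'$, and the term in which $\varphi$ is differentiated, are $O(h(t')/t')$. By Lemma 1(i), $h(t')^2$ is uniformly integrable. So (\ref{loop}) becomes
\begin{equation}
\E\Big[\Big(h(t)^2+2(\alpha+n)\frac{h(t)}t-2\sum_{b=1}^n\kappa(t,t_b)-\Sigma^2\Big)\Phi_0\ \Big|\ \Sigma\Big]=0 .
\label{conditional}
\end{equation}
If $\Sigma=0$, the case $n=0$ shows that the process is empty. Conversely, an empty process has $h\equiv0$ and hence $\Sigma=0$.

Fix $\Sigma>0$ and let $F_n(t_1,\dots,t_n)=\E[\Phi_0\,|\,\Sigma]$. Take $t=t_1$ in (\ref{conditional}) and use $2\kappa(t,t)=h'(t)+h(t)/t$. This gives
\begin{equation}
\partial_1^2F_n-\frac{2n+2\alpha-1}{t_1}\,\partial_1F_n+2\sum_{b\ne1}\frac{t_1\partial_1F_n-t_b\partial_bF_n}{t_1^2-t_b^2}=\Sigma^2F_n .
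\label{pde}
\end{equation}
The function $F_n$ is symmetric, smooth in $(0,\infty)^n$ and continuous on $[0,\infty]^n$. It equals $F_{n-1}$ when one argument is $0$, and it vanishes when one argument is $\infty$. Also $F_0=1$.

These conditions determine $F_n$. By induction, the difference $F$ of two solutions vanishes on the boundary. Suppose it has a positive interior maximum. There $\partial_1^2F\le0$, and the first order terms with $t_b\ne t_1$ vanish. A quotient with $t_b=t_1$ equals $\frac14(\partial_1-\partial_b)^2F\le0$. This contradicts $\Sigma^2F>0$. The same applies to $-F$.

The $F_n$ are the joint moments of the bounded variables $1/\xi(t)$. They determine the law of the entire function $\xi$, and thus the law of its zeros.

It remains to exhibit one solution. Take $M$ points $x_j=\zeta_j^2$ from the Laguerre ensemble, with density proportional to
\[
\prod_{i<j}(x_i-x_j)^2\prod_jx_j^\alpha e^{-\Sigma^2x_j/4M}.
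\]
Integration by parts with the vector field $\sum_jx_j(x_j+t^2)^{-1}\partial_{x_j}$ gives (\ref{conditional}) with $\Sigma^2$ replaced by $\Sigma^2(1-th(t)/2M)$. The case $n=0$ gives $\E h(t)^2\le\Sigma^2$, which controls the tails in (\ref{tails}). For $t=t_1$ the integrand is bounded. As $M\to\infty$ the points $\Sigma\zeta_j$ converge to the Bessel process \cite{For}. So $\{z_j/\Sigma\}$ satisfies (\ref{pde}) and the boundary conditions, and it is the conditional law of our limit.

By (\ref{tails}) and Lemma 1(i), the number of points in a bounded interval has bounded moments of all orders. So the correlation measures converge. Since $\xi(t)$ is bounded in $L^2$, its mean converges too. For the Bessel process this mean is the known one-mass partition function $\Gamma(\alpha)(t/2)^{1-\alpha}I_{\alpha-1}(t)$ \cite{LS,SV}. This gives (\ref{LSmix}). The bound $\E\,\xi(t)\le e^{Ct}$ then shows that $\Sigma$ is bounded, and (\ref{LSmix}) determines its even moments and hence its law.
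\end{pf}

\begin{pf}[Proof of Theorem 2]
The two sums in (\ref{sumrules}), with their powers of $V$, are bounded by $\xi(1)$. Their means therefore converge to the coefficients of $t^2$ and $t^4$ in (\ref{LSmix}), namely
\[
\frac{\E\,\Sigma^2}{4\alpha}\qquad\text{and}\qquad\frac{\E\,\Sigma^4}{32\alpha(\alpha+1)} .
\]
Under (\ref{sumrules}) the square of the random scale has variance zero, and it has the same value in every subsequential limit. This proves (a) and the first assertion of (b).

For the second assertion we follow the strategy of \cite{SS}. In this paragraph constants depend only on $N$ and $\alpha$. Take all masses zero and put $c(x-y)=\ev{M_xM_y}=2\E\|D^{-1}(x,y)\|^2_{\rm HS}$. Let $\bar c$ be its average over nearest neighbors. Since $\sum_{y\sim x}r_0=1$, the average of $\tr r_0$ over links is $N/2d$. Integrating $\sum_c\delta_c\tr(T_cr_0)$ by parts and using (\ref{riccati}) gives
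\[
1/d\le C\,\bar c+C\beta d\,\bar c^{1/2}.
\]
So $\bar c\ge1/(Cd)$ if $\beta\le d^{-3/2}$.

Let $\nu(k)=d^{-1}\sum_\mu\cos k_\mu$. Both $\hat c$ and $\nu$ change sign when every $k_\mu$ is shifted by $\pi$. By (\ref{IR}), $\hat c(k)\le[2Jd(1-\nu(k))]^{-1}$ for $k\ne0$. Hence
\[
\bar c=\frac2V\sum_{\nu(k)>0}\hat c(k)\nu(k)\le\frac8{V^2}\,\E\sum_j\frac1{\lambda_j^2}+\frac1{Jd}\,\frac1V\sum_{k\ne0}\frac{|\nu(k)|}{1-\nu(k)} .
\]
For the normalized integral over $k$ we have $\int\nu^2=1/2d$, and $\int(1-\nu)^{-2}$ is bounded uniformly in $d\ge5$. So the last term has a limit of order at most $d^{-3/2}$ as $L\to\infty$. For large $d$ the first term on the right therefore stays bounded away from zero.
\end{pf}

\section{Conclusion and speculation}

The last section of \cite{ADMN} draws two routes out of a gauge theory, one to the zero-mode chiral Lagrangian and one to a random matrix model. For the theories considered here, the first implies the second. If the finite-volume partition function has the Leutwyler--Smilga form through fourth order in one mass, all microscopic spectral correlations are those of the chiral unitary ensemble. No change of variables from the gauge field to the Dirac matrix is needed. Without any assumption on the partition function, the only freedom left in the spectrum is the law of one scale.

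Several things are not proved. We have not shown that this scale is non-zero in four dimensions, that it is deterministic, or that it equals the condensate obtained by removing the quark mass after the thermodynamic limit. These are questions about the phase diagram. The lattice spacing is fixed, so neither the continuum limit nor the sectors of non-zero topological charge are treated.

The restrictions enter at definite places. Two flavors and $d\ge3$ are used in Lemma 1, and $N_c\ge3$ in the proof of Theorem 3. For ${\rm SU}(2)$ the stabilizer of a non-zero vector is trivial, and the expected symmetry class is a different one \cite{num}. We conjecture that changes of several links at once lead to the chiral symplectic ensemble in that case. For $N_f\le1$, and in particular for the quenched theory, a substitute for Lemma 1 would have to supply the delocalization of the low modes by other means.

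\end{document}
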